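\documentclass[aps,tightenlines,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newenvironment{remark}{\par\noindent{\bf Remark.\ }\it}{\par}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Provably Efficient Digital MemComputing\\ on Planted Satisfiability Problems of Large Clause Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf
Digital memcomputing machines were reported to solve planted 3-SAT instances of the clause distribution control (CDC) class with power-law effort, and were argued to need only linear continuous time. We prove efficiency theorems of this kind for $n$ variables and large clause density $\alpha$. Our main result concerns a smooth variant of the machine, with a weak leak, a reduced voltage range and thermal noise. Let $\alpha$ lie between a large constant and $n^{o(1)}$, and let it exceed the Kesten--Stigum threshold by any fixed factor greater than one. This threshold is the conjectured limit of efficient algorithms. From a random state, and with bounded variables, the machine finds all but a fraction $\alpha^{-1/4}$ of the planted assignment in time $O(\alpha^4n)$. It finds the whole assignment if $\alpha\ge\log^2n$. We also treat the original noise-free equations, with two parameters retuned and a specified initial state. They solve CDC instances with $p_0<1/10$ in logarithmic time when $\exp(\log^{2/3}n)\le\alpha\le n$. On a family of deceptive instances of logarithmic density they succeed in constant time, while WalkSAT and simulated annealing need exponential time. The densities $4.3\le\alpha\le8$ of the published simulations are not covered.
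}

\bigskip

A digital memcomputing machine (DMM) represents each Boolean variable of a formula by a voltage, and each clause by a gate with memory. The voltages move so as to satisfy the gates. The memory raises the weight of gates that have remained unsatisfied. Bearden, Pei and Di Ventra~\cite{BPD} designed such a machine for 3-SAT and simulated it on the planted instances of Barthel {\it et al.}~\cite{Barthel}. They observed power-law scaling where local search scaled exponentially, and attributed it to collective motion of the voltages. They also gave a field-theoretic argument for a continuous time linear in $n$.\\

Later support for these claims has been numerical or heuristic~\cite{ZD,PZD}. We know of no published rigorous proof that a DMM finds the planted solution of this benchmark. The difficulty is that the instances are built so that no local field points toward the solution. A random state has overlap of order $n^{-1/2}$ with it. The machine must amplify this overlap, correct its sign if necessary, and then complete the assignment. Meanwhile its weights depend on its entire past. We carry out this analysis at large clause density.\\

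\noindent{\bf Planted instances and their threshold}

Fix an assignment $\sigma\in\{\pm1\}^n$ and draw $M=\alpha n$ independent clauses, each on three distinct uniformly chosen variables. Each sign pattern that gives three, two or one true literals under $\sigma$ has probability $p_0$, $p_1$ or $p_2$ respectively, where $p_0+3p_1+3p_2=1$. The CDC instances are the balanced case $p_2=p_0+p_1$, that is,
\[
p_1=\frac{1-4p_0}{6},\qquad p_2=\frac{1+2p_0}{6}.
\]
The range used as a benchmark is $0.077<p_0<1/4$. If $p_2>p_0+p_1$, most literals point away from $\sigma$ and the instances are called {\it deceptive}~\cite{JMS}.\\

For CDC instances, Krzakala, M\'ezard and Zdeborov\'a~\cite{KMZ} found that the uninformative fixed point of belief propagation becomes unstable at the Kesten--Stigum density
\begin{equation}
\alpha_{\rm KS}=\frac1{6\lambda^2},\qquad \lambda=\frac{1-4p_0}{3}.
\end{equation}
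They predicted that instances between the satisfiability threshold and $\alpha_{\rm KS}$ are hard. Spectral algorithms solve CDC instances at sufficiently large density~\cite{Flaxman}, and detect planted structure above the Kesten--Stigum threshold in a wide class of models~\cite{LMR}.\\

Our question is whether a physical system, which only relaxes under local forces, can do as well. The closest results that we know concern Glauber dynamics. In the sparse block model it attains positive overlap in $\tilde O(n^{5+o(1)})$ steps, at a large constant factor above the threshold~\cite{LMRRW}. In the spiked Wigner model it reaches the threshold under a mixing hypothesis~\cite{RW}.\\

\noindent{\bf Two memcomputing machines}

Box 1 gives the original machine of Ref.~\cite{BPD} and a smooth variant. The variant has one memory per clause, like the simplified dynamics in Sec.~VI of the supplement of Ref.~\cite{BPD}. It uses the product clause energy defined there in place of the minimum. It also has a weak resistor from each node to ground, a reduced voltage range and thermal noise. Gradient descent on this energy with evolving clause weights goes back to Nagamatu and Yanaru~\cite{NY}, and clause weighting in local search to Morris~\cite{Morris}.\\

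\begin{mdframed}
\noindent Box 1. {\bf The machines}

Let $q_{ij}=\pm1$ be the polarity of variable $i$ in clause $j$. Put $c_{ij}=(1-q_{ij}v_i)/2$, and let $d=3\alpha$ be the mean degree. The assignment is read out as $\sgn v$.\\

{\it Original machine.} Let $C_j=\min_ic_{ij}$ and $G_{ij}=q_{ij}\min_{i'\ne i}c_{i'j}$, with minima over the variables of clause $j$. Let $R_{ij}=q_{ij}C_j$ if $i$ attains the minimum $C_j$, and $R_{ij}=0$ otherwise. Then
\begin{equation}\label{orig}
\begin{split}
\dot v_i&=\sum_{j\ni i}\big[x_{l,j}x_{s,j}G_{ij}+(1+\zeta x_{l,j})(1-x_{s,j})R_{ij}\big],\\
\dot x_{s,j}&=\beta\,(x_{s,j}+10^{-3})(C_j-\tfrac14),\qquad
\dot x_{l,j}=5\,(C_j-\tfrac1{20}).
\end{split}
\end{equation}
Projection keeps $v_i\in[-1,1]$, $x_{s,j}\in[0,1]$ and $x_{l,j}\in[1,X]$, where $X=10^4M$.\\

{\it Smooth machine.} Let $E_j=\prod_ic_{ij}$ and
\[
U(v,x)=\frac8d\sum_jx_jE_j(v)+\frac\kappa2\sum_iv_i^2 .
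\]
With $B$ a standard Brownian motion in $\mathbb R^n$,
\begin{equation}\label{smooth}
dv=-\nabla_vU\,dt+\sqrt{2T}\,dB+dL,\qquad \dot x_j=a\,\big(8E_j(v)-1\big).
\end{equation}
The term $dL$ reflects each voltage at $\pm\chi$. Given $\eps\in(0,1)$, put
\begin{equation}\label{par}
\begin{gathered}
s=\sqrt{2/d},\qquad \ell=\log(1/s),\qquad \eps_1=\eps^2/20,\\
\chi=\ell^{-5},\qquad T=s^4,\qquad a=s^{8.3}/n,\qquad
\kappa=\max\{(2+\eps_1)s,\ 2\lambda-s\}.
\end{gathered}
\end{equation}
The initial state is uniform on $[-\chi,\chi]^n\times[1,1+s^3]^M$.
\end{mdframed}

\bigskip
\noindent{\bf Results and discussion}

``With high probability'' means with probability tending to one as $n\to\infty$, over the formula, the initial state and the noise.

\begin{theorem}[Linear time down to the threshold]\label{main}
For every $\eps\in(0,1)$ there is $\alpha_0$ with the following property. Consider CDC instances whose parameters, which may depend on $n$, satisfy
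\[
0.077\le p_0<\tfrac14,\qquad \max\{\alpha_0,(1+\eps)\alpha_{\rm KS}\}\le\alpha\le n^{o(1)}.
\]
With high probability, the smooth machine behaves as follows.
\begin{enumerate}
\item[(a)] At some time $t\le6\alpha^4n$, the assignment $\sgn v(t)$ differs from $\sigma$ in at most $\alpha^{-1/4}n$ variables.
\item[(b)] If also $\alpha\ge\log^2n$, then $\sgn v(t)=\sigma$ at some time $t\le6\alpha^4n$.
\end{enumerate}
Up to these times all memory variables lie in $[1/2,2]$.
\end{theorem}

At fixed density the time is linear in $n$, and neither the temperature nor the range of any variable depends on $n$. For $p_0$ close to $1/4$, the hardest part of the class, we have $\alpha_{\rm KS}>\alpha_0$. There the theorem reaches the conjectured limit of efficient computation, including its constant. For $\alpha\le9\alpha_{\rm KS}$ the parameters (\ref{par}) do not involve $p_0$. The exponents have not been optimized.\\

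The second theorem concerns Eqs.~(\ref{orig}) themselves. We compare them with two kinds of {\it local search}, both started from a uniformly random assignment. The first is Metropolis dynamics for the number of violated clauses, with any temperature schedule. The second picks a uniformly random violated clause and flips one of its variables, with a probability that is nonincreasing in the number of clauses the flip would break. This includes WalkSAT at every noise level.

\begin{theorem}[The original equations]\label{second}
Fix $\eps>0$ and probabilities with $p_0>0$ and $p_0+p_1\le p_2<2p_1$. There are constants $b,\zeta_0,C>0$ with the following property. Let $\alpha\le n$, $\beta=b\,dX$ and $0\le\zeta\le\zeta_0$. Start the original machine from $x_s=1$, $x_l=X$ and $v$ uniform on $[-d^{-1/2},d^{-1/2}]^n$, and measure time in units of $1/(dX)$. Then the following hold with high probability.
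\begin{enumerate}
\item[(a)] If $p_2=p_0+p_1$ and $\alpha\ge\exp(\log^{2/3}n)$, then $\sgn v(t)=\sigma$ at some time $t\le C\log n$.
\item[(b)] If $p_2>p_0+p_1$ and $\alpha\ge C$, then at some time $t\le C$ the assignment $\sgn v(t)$ differs from $\sigma$ in at most $\eps n$ variables. It equals $\sigma$ if $\alpha\ge C\log n$.
\item[(c)] On the instances of (b), the same machine with its memory frozen is wrong on at least half of the variables at every time $t\ge C$. Local search violates at least a fraction $p_0/10$ of the clauses throughout its first $e^{n/C}$ steps.
\end{enumerate}
\end{theorem}

The time unit is the one in which a voltage of typical degree has speed $O(1)$. Part (a) covers the CDC instances with $0<p_0<1/10$, which include the value $p_0=0.08$ of the main benchmark in Ref.~\cite{BPD}. Parts (b) and (c) cover the $q$-hidden instances with $1/2<q<(\sqrt5-1)/2$, on which Ref.~\cite{JMS} predicted exponential time for WalkSAT. The separation in (c) is from local search and from the memoryless machine. An algorithm that knows the instances to be deceptive can use a minority vote.\\

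\noindent{\bf Long-range order and the role of memory}

In the proof of Theorem~\ref{main} the memory does two jobs. It first cancels the random local fields, which would otherwise pin the voltages at their bounds. The leak then damps the modes that are unrelated to $\sigma$, and one collective mode remains unstable when $\alpha>\alpha_{\rm KS}$. Along this mode there is a saddle, with the solution on one side and a shallow well of negative overlap on the other. Noise prevents the machine from staying near the saddle. The second job of the memory is to prevent it from staying in the well, by building up a uniform force toward the solution. Once the overlap passes a small positive value, almost all voltages move to the solution together.\\

The treatment of the saddle is inspired by the locally stationary distributions of Ref.~\cite{LMRRW}. That theory needs a reversible chain, and our system is not reversible. We use instead a pathwise estimate, derived from Crooks' relation~\cite{Crooks} and the forward--backward martingale decomposition of Lyons and Zheng~\cite{LZ}. The sharp constant comes from a comparison with a Gaussian model, as in Refs.~\cite{DMS,MS}. The final correction of individual variables uses an expansion argument of the kind introduced in Ref.~\cite{AK}.\\

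\noindent{\bf Conclusions}

At large clause density, a bounded system with clause memory finds the planted CDC assignment in linear continuous time down to the Kesten--Stigum threshold, up to a small fraction of the variables. We have not proved that the machine removes these last errors at constant density. The theorems also say nothing about worst-case formulas or numerical integration.\\

They do suggest a reading of the simulations. For $p_0=0.08$, $0.10$, $0.15$ and $0.20$ one has $\alpha_{\rm KS}\approx3.24$, $4.17$, $9.4$ and $37.5$. The main benchmark of Ref.~\cite{BPD} therefore lies above the threshold. At $\alpha=4.3$ the last two values of $p_0$ lie below it, and we expect the steep power laws fitted for them to be finite-size effects.

\newpage
\section*{Supplementary Material}

\section{Summary and conventions}

\begin{itemize}
\item Sections~\ref{sec:av} and \ref{sec:edge} give {\bf uniform estimates} for the formula and produce the {\bf unstable direction}.
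\item Section~\ref{sec:mem} reduces the memory to an {\bf effective field}.
\item Section~\ref{sec:saddle} shows that little time is spent {\bf near the saddle}.
\item Section~\ref{sec:diss} proves a {\bf dissipation estimate}, which keeps the reduction valid.
\item Section~\ref{sec:lin} proves Theorem~\ref{main}, and Section~\ref{sec:orig} proves Theorem~\ref{second}.
\end{itemize}

Both machines are invariant under the gauge map $v_i\mapsto\sigma_iv_i$, $q_{ij}\mapsto\sigma_iq_{ij}$. We therefore take $\sigma=\one$. For vectors in $\mathbb R^n$ we write
\[
\av g=\frac1n\sum_ig_i,\qquad \av{g,g'}=\frac1n\sum_ig_ig'_i,\qquad \|g\|^2=\av{g,g},\qquad \Var g=\|g\|^2-\av g^2 .
\]
The overlap is $m=\av v$. The Euclidean product and norm are $g\cdot g'$ and $|g|$. The symbol $\Av$ is the average over clauses. Within a clause, the three {\it slots} have variables $i_1,i_2,i_3$ and polarities $q_1,q_2,q_3$.\\

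Up to Section~\ref{sec:lin}, the positive constants $c,C$ and the implied constants depend only on $\eps$, and $o(\cdot)$ refers to $s\to0$. We take $\alpha_0$ large, and then $n$ large.

\section{Clause averages}\label{sec:av}

For $S\subseteq\{1,2,3\}$ let $q_S=\prod_{l\in S}q_l$. For CDC instances,
\begin{equation}\label{fourier}
\E q_1=0,\qquad \E q_1q_2=-\lambda,\qquad \E q_1q_2q_3=\nu:=4p_0 .
\end{equation}
Under the assumptions of Theorem~\ref{main},
\[
0.3\le\nu\le1,\qquad 0<\lambda\le\tfrac13,\qquad 2s\le\kappa\le1,\qquad |\kappa-2\lambda|\le2s .
\]

\begin{lemma}[Uniform averages]\label{unif}
For any planted distribution and $\alpha_0\le\alpha\le n$, with high probability, all $S$ and all $f_1,f_2,f_3\in[-1,1]^n$ satisfy
\[
\Big|\Av\Big[q_S\prod_lf_l(i_l)\Big]-\E q_S\prod_l\av{f_l}\Big|\le C\ell\Big(s\prod_l\|f_l\|+s^2\Big).
\]
\end{lemma}

\begin{proof}
Round all entries toward zero to multiples of $s^2$. This changes the left side by $O(s^2)$, does not increase the norms, and leaves $e^{O(n\ell)}$ triples. For a fixed triple the $M$ summands are independent and bounded by one. Their second moment is $O(\prod\|f_l\|^2)$, and their mean is the stated one up to $O(1/n)$. Since $n/M=3s^2/2$, Bernstein's inequality and a union bound finish the proof.
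\end{proof}

From here through Section~\ref{sec:lin} the assumptions of Theorem~\ref{main} are in force. The local field is $h_i=d^{-1}\sum_{j\ni i}q_{ij}$.

\begin{lemma}[Symmetry of the local field]\label{field}
With high probability there is a vector $h^0$ with $\av{|h-h^0|}\le s^2$ and $\|h^0\|\le s$ whose empirical distribution is symmetric about zero.
\end{lemma}

\begin{proof}
By (\ref{fourier}), each $h_i$ has a symmetric law and $\E h_i^2=s^2/2$. With high probability all degrees are $O(d+\log n)=n^{o(1)}$. For each integer $k$ in this range, the bounded differences inequality puts the number of $i$ with $dh_i=k$ within $n^{2/3}$ of its mean. Hence $\|h\|\le s$, and setting $n^{2/3+o(1)}$ entries to zero makes the empirical distribution symmetric.
\end{proof}

\section{The unstable direction}\label{sec:edge}

In a clause, let $e_r(g)$ be the $r$-th elementary symmetric polynomial of the three numbers $q_lg_{i_l}$. Thus $8E_j=1-e_1+e_2-e_3$.

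\begin{definition}
The {\bf noise form} and the {\bf stiffness form} are
\begin{align*}
W(g,g')&=-\frac13\Av\Big[\sum_{l\ne l'}q_lq_{l'}\,g_{i_l}g'_{i_{l'}}\Big]-2\lambda\av g\av{g'},\\
Q(g)&=\kappa\|g\|^2-2\lambda\av g^2-W(g,g).
\end{align*}
\end{definition}

For $g,g'\in[-1,1]^n$, Lemma~\ref{unif} gives
\begin{equation}\label{Wcrude}
|W(g,g')|\le C\ell\big(s\|g\|\|g'\|+s^2\big).
\end{equation}
To reach the threshold we also need the sharp constant.

\begin{lemma}[Edge and outlier]\label{edge}
With high probability the following hold.
\begin{enumerate}
\item[(i)] $W(g,g)\le(2+o(1))s\|g\|^2+s^{1.9}$ for all $g\in[-1,1]^n$.
\item[(ii)] There is $\varphi$ with $\|\varphi\|\le1$, $\|\varphi\|_\infty\le\ell$ and $Q(\varphi)\le-\eps_1s$. If $\kappa=2\lambda-s$, one can take $\varphi=\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\ell\le K\le s^{-0.475}$ and $0\le\theta'\le4$, consider
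\[
\mathcal M=\max\big\{W(g,g)/s+\theta'\av g^2:\ \|g\|\le1,\ \|g\|_\infty\le K\big\}.
\]
Rounding toward zero to multiples of $s^3$ changes $\mathcal M$ by $o(1)$ and leaves $e^{O(n\ell)}$ vectors. We may also draw the three variables of a clause independently, since this alters only $O(\alpha)$ clauses in expectation. Then
\[
\frac nsW(g,g)=\sum_j\xi_j(g),\qquad \xi_j(g)=-s\big(e_2(g)+3\lambda\av g^2\big).
\]
The $\xi_j$ are independent and centered, with $|\xi_j(g)|\le CsK^2$ and $\E|\xi_j(g)|^3\le Cs^3K^2$. By bounded differences, $\mathcal M$ is within $n^{-1/3}$ of its mean with high probability.\\

{\it Gaussian replacement.} For a vector $y$ indexed by the rounded $g$, let
\[
F(y)=\ell^{-2}\log\sum_g\exp\big(\ell^2(y_g+n\theta'\av g^2)\big).
\]
This is within $O(n/\ell)$ of the corresponding maximum. If $\pi$ is the associated Gibbs measure, then $|D^3F[y_1,y_2,y_3]|\le C\ell^4\sum_r\pi(|y_r|^3)$. Adding any multiple $u\xi_j$ with $|u|\le1$ to $y$ changes $\pi$ by at most a factor of two, because $\ell^2sK^2=o(1)$.

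Let $\Gamma$ be the centered Gaussian vector with the covariance of $\sum_j\xi_j$. Differentiate $\E F(\sqrt u\sum_j\xi_j+\sqrt{1-u}\,\Gamma)$ in $u$ and integrate by parts in $\Gamma$. The derivative is
\[
\frac12\sum_j\E\big(u^{-1/2}DF[\xi_j]-D^2F[\xi_j',\xi_j']\big),
\]
where $\xi_j'$ is an independent copy of $\xi_j$. Expand the $j$-th term about the point with $\xi_j$ removed. The first derivative has mean zero, the second derivatives cancel, and the remainder is $O(\ell^4s^3K^2)$. The total is $O(n\ell^4sK^2)=o(n)$. So we may replace $\sum_j\xi_j$ by $\Gamma$.\\

{\it Comparison.} For two vectors $g,g'$ let $A=gg^{\top}-g'g'^{\top}$. Let $\|A\|^2$ be the mean square of its entries, and let $\bar A$ be its vector of row means. By (\ref{fourier}),
\[
\E\big(e_2(g)-e_2(g')\big)^2=3\|A\|^2-6\lambda\|\bar A\|^2,\qquad
\big|\E\big(e_2(g)-e_2(g')\big)\big|\le3\lambda\|A\| .
\]
Since $Ms^2=2n/3$, the variance of $\Gamma_g-\Gamma_{g'}$ lies between $2n(1-3\lambda)\|A\|^2$ and $2n\|A\|^2$. The upper value is the increment variance of $g\cdot\mathsf Gg$, where $\mathsf G$ is a GOE matrix with off-diagonal variance $1/n$.

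Take $\theta'=0$ and $K=s^{-0.475}$. The Sudakov--Fernique inequality gives $\mathcal M\le2+o(1)$. This proves (i) when $\|g\|^2\ge s^{0.95}$. For smaller $g$, (i) follows from (\ref{Wcrude}).

For (ii) let $\theta=2\lambda/s$, so that $\theta^2=\alpha/\alpha_{\rm KS}\ge1+\eps$. If $\kappa=2\lambda-s$, then $Q(\one)=-s+o(s)$ by Chebyshev's inequality. Otherwise $\theta\le4$, $\lambda=O(s)$ and $\kappa=(2+\eps_1)s$.

We use the known fact that, for $\theta>1$, the top eigenvalue of $\mathsf G+\theta\one\one^{\top}/n$ tends to $\theta+1/\theta$~\cite{CDF}. By rotational invariance, the part of the top eigenvector orthogonal to $\one$ has a uniformly random direction. Normalize the eigenvector by $\|g\|=1$. Clipping its entries at $\pm\ell$ then changes it by $o(1)$ in norm. The Sudakov--Fernique inequality in the other direction, with $\theta'=\theta$ and $K=\ell$, now gives $\mathcal M\ge\theta+1/\theta-o(1)$. Finally, $\theta+1/\theta-2\ge0.12\eps^2>2\eps_1$, so a maximizer serves as $\varphi$.
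\end{proof}

\section{Memory dynamics}\label{sec:mem}

Fix a formula for which the preceding lemmas hold. Let $\tau=at$ be the {\it slow time}, and denote derivatives in $\tau$ by a prime. Put
\[
\tau_f=s^{0.3},\qquad t_f=\tau_f/a=ns^{-8},\qquad m_1=s^{0.49},\qquad f(m)=2\lambda m+\nu m^2 .
\]
We only use times $t\le t_f+n\le6\alpha^4n$. For these times $x_j=1+O(\tau_f)$, which proves the last sentence of Theorem~\ref{main}.

\begin{definition}
The {\bf effective field} $z$ and the {\bf reference trajectory} $(v^0,z^0)$ are defined by $z(0)=z^0(0)=h^0$ and
\[
z'=-v+f(m)\one,\qquad (z^0)'=-v^0,\qquad v^0_i=\max\{-\chi,\min\{\chi,z_i^0/\kappa\}\}.
\]
We write $Z=\av z$ and $J(\tau)=\int_0^\tau\|v\|^2d\tau$.
\end{definition}

The reference trajectory describes uncoupled nodes whose local fields are being cancelled. Each $z_i^0$ moves monotonically toward zero. By the symmetry of $h^0$ we have $\av{z^0}=\av{v^0}=0$. Since $(v_i^0)^2d\tau=|v_i^0|\,|dz_i^0|$,
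\begin{equation}\label{ref}
\int_0^\infty\|v^0\|^2d\tau\le\min\Big\{\chi s,\ \frac{s^2}{2\kappa}\Big\}.
\end{equation}

\begin{definition}
The memory is {\bf tame} at slow time $\tau$ if
\[
J(\tau)\le2s/\ell,\qquad \|z-z^0\|\le2s/\ell,\qquad \int_0^\tau\|v\|m^2d\tau\le s^{1.6}.
\]
In that case $|Z|\le2s/\ell$ and $\|z\|\le2s$.
\end{definition}

\begin{lemma}[Force and stiffness]\label{force}
When the memory is tame, every $g\in[-1,1]^n$ satisfies
\begin{align}
\av{g,-\nabla U}&=\av{g,z+f(m)\one-\kappa v}+W(g,v)
+O\big(s\ell^{-1}\|g\|\|v\|+s^{1.6}\|g\|+\ell s^2\big),\label{F}\\
\av{g,\nabla^2U\,g}&=Q(g)-2\nu m\av g^2+O\big(s\ell^{-1}\|g\|^2+\ell s^2\big).\label{H}
\end{align}
\end{lemma}

\begin{proof}
Write $w$ for the voltage at an earlier slow time, and let $Y=-\int w$, with integrals over $[0,\tau]$. Then
\[
x=1+O(s^3)+e_1(Y)+\int(e_2-e_3)(w),\qquad
z=h^0+Y+\Big(\nu\int\av w^2-2\lambda\av Y\Big)\one .
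\]
The second identity and tameness give $|\av Y|\le Cs/\ell$ and $\|Y\|\le Cs$. Also $\|Y\|_\infty\le1$. With $\partial_g$ the derivative in direction $g$,
\[
\av{g,-\nabla U}=\tfrac13\Av\big[x\,\big(e_1(g)-\partial_ge_2(v)+\partial_ge_3(v)\big)\big]-\kappa\av{g,v}.
\]
By Lemma~\ref{unif}, the constant part of $x$ contributes
\[
\av{g,h}+f(m)\av g+W(g,v)+O(\ell s\chi\|g\|\|v\|+\ell s^2).
\]
Replacing $h$ by $h^0$ costs at most $s^2$.

The remaining terms are monomials of the form treated in Lemma~\ref{unif}. Each has $Y$ in one slot, or $w$ in at least two slots. Replacing their averages by their means therefore costs $O(\ell s(\|Y\|+J)+\ell s^2)=O(\ell s^2)$ in total.

By (\ref{fourier}), the means of the terms containing $e_1(g)$ add up to
\[
\av{g,Y}-2\lambda\av g\av Y+\nu\av g\int\av w^2+\lambda\int\av{g,w}\av w^2
=\av{g,z-h^0}+O(s^{1.6}\|g\|).
\]
The mean of $e_1(Y)\,\partial_ge_2(v)$ is a bounded multiple of $\av Y\av g\,m$. The mean of $e_1(Y)\,\partial_ge_3(v)$ is $O(\chi\|Y\|\|g\|\|v\|)$. In the other terms each slot contains at most two vectors, so Cauchy--Schwarz bounds their integrated means by $O(J\|g\|\|v\|)$. These three bounds are all $O(s\ell^{-1}\|g\|\|v\|)$, which proves (\ref{F}).

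For the stiffness,
\[
\av{g,\nabla^2U\,g}=\tfrac13\Av\big[x\big(2e_2(g)-\partial_g^2e_3(v)\big)\big]+\kappa\|g\|^2 .
\]
The constant part of $x$ gives the main terms of (\ref{H}). The memory terms are those just estimated, with one factor $v$ replaced by $g$.
\end{proof}

\section{Escape from the saddle}\label{sec:saddle}

For the Gibbs measure of $U$, integration by parts shows that $\nabla U\cdot\xi-T\dv\xi$ has mean zero whenever $\xi$ is tangent to the boundary. The next lemma shows that the time average of this quantity is small along our trajectories, although they need not equilibrate. All derivatives are in $v$.

\begin{lemma}[Time reversal]\label{reverse}
Let $\xi(v,x)\in\mathbb R^n$ be smooth, with $|\xi|\le1$ and with $\xi_i=0$ whenever $v_i=\pm\chi$. Put $\mathcal A=\nabla U\cdot\xi-T\dv\xi$. With high probability,
\[
\int_0^t\mathcal A\,dt\le C\sqrt{nt_f}\qquad\text{for all }t\le t_f .
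\]
\end{lemma}

\begin{proof}
Let $P$ be the law of the trajectory on $[0,t_f]$. Let $\hat P$ be the law under which the time-reversed trajectory solves (\ref{smooth}) with $a$ replaced by $-a$, starting uniformly on $[-\chi,\chi]^n\times[0,3]^M$.

We compare both with a $\sigma$-finite reference measure. Under it, $v$ is stationary reflected Brownian motion with diffusivity $T$, the memory obeys (\ref{smooth}), and $x(0)$ has Lebesgue measure. Reflected Brownian motion is reversible. The increment $x(t_f)-x(0)$ depends only on the path of $v$, so $x(t_f)$ also has Lebesgue measure, independently of that path. Time reversal therefore maps the reference measure to its analogue with $-a$.

By the formulas of Girsanov and It\^o, the density of $P$ on its support is $s^{-3M}\exp(\mathcal S-\mathcal H/2T)$, where
\[
\mathcal H=U\big|_0^{t_f}-\int\partial_xU\cdot\dot x\,dt,\qquad
\mathcal S=\frac1{2T}\int\nabla U\cdot dL+\int\Big(\frac{\Delta U}2-\frac{|\nabla U|^2}{4T}\Big)dt .
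\]
Time reversal changes the sign of $\mathcal H$. It preserves $\mathcal S$, because boundary local times are limits of occupation times. On the support of $P$ we have $x(t_f)\in[0,3]^M$, so the density of $\hat P$ there is $3^{-M}\exp(\mathcal S+\mathcal H/2T)$. Since $|\mathcal H|\le Cn$ and $M\ell\le n/T$,
\begin{equation}\label{crooks}
P\le e^{Cn/T}\hat P .
\end{equation}

Now let $I_t=\int_0^t\xi\circ dv$ be the Stratonovich integral. It is a limit of symmetric Riemann sums, so it changes sign under time reversal. Since $\xi\cdot dL=0$,
\[
I_t=-\int_0^t\mathcal A\,dt+N_t\quad\text{under }P,\qquad
-I_t=-\int_0^t\mathcal A\,dt+\hat N_{t_f}-\hat N_{t_f-t}\quad\text{under }\hat P .
\]
Here $N$ is a martingale under $P$, and $\hat N$ is a martingale in reversed time under $\hat P$. Both have quadratic variation at most $2Tt_f$. By (\ref{crooks}) both identities hold $P$-almost surely. Adding them gives $\int_0^t\mathcal A\,dt\le\sup|N|+\sup|\hat N|$.

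Under its own law, each supremum exceeds $r$ with probability at most $2\exp(-r^2/4Tt_f)$. Taking $r$ to be a large multiple of $\sqrt{nt_f}$ overcomes the factor in (\ref{crooks}).
\end{proof}

Let $c_0=\eps_1/10$. We say that $v$ is {\it near the saddle} if $m\ge-c_0s$ and $\kappa\Var v\le s^{1.1}$.

\begin{proposition}[Time near the saddle]\label{saddle}
With high probability the following holds for every $\tau\le\tau_f$. If the memory is tame and $|m|\le m_1$ throughout $[0,\tau]$, then the slow time spent near the saddle in $[0,\tau]$ is at most $s$.
\end{proposition}

\begin{proof}
Choose a smooth cutoff $\Theta(v)\in[0,1]$ that equals one near the saddle, and vanishes if $m\le-2c_0s$ or $\kappa\Var v\ge2s^{1.1}$. We can arrange that $|\nabla\Theta|\le Cs^{-2}n^{-1/2}$. With $\varphi$ from Lemma~\ref{edge} and $\omega(y)=1-y^2/\chi^2$, define
\[
u_i=\varphi_i\,\omega(v_i),\qquad r=\frac{u\cdot\nabla U-T\dv u}{\sqrt{nT}},\qquad \xi=\frac{\Theta\tanh r}{\sqrt n}\,u .
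\]
This field is admissible in Lemma~\ref{reverse}. Let $\omega_1,\omega_2$ be the first two derivatives of $\omega$. Direct differentiation gives
\begin{equation}\label{A}
\mathcal A=\sqrt T\,\Theta\Big(r\tanh r-\frac{H}{\cosh^2r}\Big)-\frac{T\tanh r}{\sqrt n}\,u\cdot\nabla\Theta,
\end{equation}
where
\[
H=\av{u,\nabla^2U\,u}+\av{g,\nabla U}-T\av{\varphi^2\omega\omega_2},\qquad g_i=\varphi_i^2\,\omega(v_i)\,\omega_1(v_i).
\]

We claim that $H\le-\eps_1s/2$ whenever $\Theta\ne0$, the memory is tame and $|m|\le m_1$. In this situation $\|v\|^2\le2s^{0.1}$. Hence $\|u-\varphi\|$ and $\|g\|$ are at most $\ell^{O(1)}s^{0.05}$. The entries of $u$ and $g$ are at most $\ell^{O(1)}$. After rescaling, (\ref{Wcrude}) and Lemma~\ref{force} thus apply to them with additive errors $o(s)$.

Write
\[
Q(u)=\kappa\Var u+(\kappa-2\lambda)\av u^2-W(u,u).
\]
The last two terms differ from their values at $\varphi$ by $o(s)$. So does the first if $\kappa\le3s$. Otherwise $\varphi=\one$, and $\kappa\Var u\le\ell^{O(1)}\kappa\Var v=o(s)$. By (\ref{H}),
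\[
\av{u,\nabla^2U\,u}\le-\eps_1s+4c_0s+o(s).
\]
Next, (\ref{F}) gives
\[
|\av{g,\nabla U}|\le\|g\|\big(\|z\|+|f(m)-\kappa m|+C\ell s\big)+\kappa|\av{g,v-m\one}|+o(s).
\]
The first term is $o(s)$, since $|f(m)-\kappa m|\le2s^{0.98}$. The second is $o(s)$ if $\kappa\le3s$. Otherwise $\varphi=\one$, and it is at most $\ell^{O(1)}\kappa\Var v=o(s)$. The last term of $H$ is $o(s)$ as well. This proves the claim.

The bracket in (\ref{A}) is therefore at least $cs$ for every real $r$. Since $\sqrt T=s^2$ and $\sqrt{nt_f}=s^4t_f$, Lemma~\ref{reverse} gives $\int\Theta\,dt\le Cst_f$. In slow time this is at most $Cs\tau_f\le s$.
\end{proof}

\begin{remark}
Only one unstable direction is used. The proof needs no bound on the other eigenvalues of the Hessian, so variables of unusually high degree cause no difficulty.
\end{remark}

\section{Dissipativeness}\label{sec:diss}

Let $\tau_*$ be the first slow time at which $|m|=m_1$, or $\tau_f$ if that is earlier. With high probability $|m(0)|\le n^{-1/3}$. Let $\tau_+(\tau)$ be the amount of slow time in $[0,\tau]$ during which $m\ge-c_0s$.

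\begin{proposition}[The memory stays tame]\label{tame}
With high probability, for all $\tau\le\tau_*$,
\[
\|z-z^0\|\le C\ell^{-3/2}s,\qquad J\le C\ell^{-3}s,\qquad \tau_+\le Cs^{0.9}.
\]
Moreover, the memory is tame up to the time $t=\tau_*/a+n$.
\end{proposition}

\begin{proof}
By continuity it suffices to prove the three bounds while $J\le s/\ell$ and $\|z-z^0\|\le s/\ell$. During this period the memory is tame, because $\int\|v\|m^2d\tau\le m_1^2\sqrt{\tau_fJ}\le s^{1.63}$.

Let $g=v-v^0$. Then $\av g=m$ and $\av{z-z^0}=Z$. Define
\[
\mathcal L=\frac12\|z-z^0\|^2+\frac{\lambda}{1-2\lambda}Z^2 .
\]
We have $\mathcal L(0)=0$, and the equations for $z$ and $z^0$ give
\begin{equation}\label{Lprime}
\mathcal L'=-\av{g,z-z^0}+\frac{\nu}{1-2\lambda}Zm^2\le-\av{g,z-z^0}+sm^2 .
\end{equation}

Apply It\^o's formula to $a\|g\|^2/2$. The reflection term is nonpositive, because $v^0$ lies in the cube. The term with $dv^0$ is $O(a)$, because each $v^0_i$ is monotone. The It\^o correction is $T\tau$. The martingale has quadratic variation $O(a^2Tt_f/n)$, so it is $O(n^{-1/2})$ with high probability. Hence
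\begin{equation}\label{virial}
\int_0^\tau\av{g,-\nabla U}\,d\tau\ge-s^3 .
\end{equation}

We now bound the integrand from above. The vector $z^0-\kappa v^0$ is an outward normal to the cube at $v^0$, so $\av{g,z^0-\kappa v^0}\le0$. Split $W(g,v)=W(g,g)+W(g,v^0)$. Use Lemma~\ref{edge}(i) for the first part and (\ref{Wcrude}) for the second. Then (\ref{F}) and Young's inequality give
\[
\av{g,-\nabla U}\le\av{g,z-z^0}-\big(\kappa-(2+\tfrac12\eps_1)s\big)\|g\|^2+mf(m)+C\ell^2s\|v^0\|^2+Cs^{1.9}.
\]
Here $\kappa-(2+\frac12\eps_1)s\ge c\kappa$. Also $\|g\|^2=\Var g+m^2$ and $2\lambda-\kappa\le s$. Combining this with (\ref{ref}), (\ref{Lprime}) and (\ref{virial}), we obtain
\[
\mathcal L+c\int\kappa\Var g\,d\tau\le C\ell^{-3}s^2+\int(Csm^2+\nu m^3)\,d\tau .
\]
The last integrand is $O(s^3)$ from above for $m\le0$. It is at most $2m_1^3$ for $0<m\le m_1$. Its integral is thus at most $Cs^3+2m_1^3\tau_+$.

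By Proposition~\ref{saddle}, Markov's inequality and (\ref{ref}),
\begin{equation}\label{tplus}
\tau_+\le s+s^{-1.1}\int\kappa\Var v\,d\tau\le s+s^{-1.1}\Big(s^2+2\int\kappa\Var g\,d\tau\Big).
\end{equation}
Since $m_1^3s^{-1.1}=s^{0.37}$, the resulting multiple of $\int\kappa\Var g$ can be absorbed on the left. Therefore
\[
\mathcal L+\int\kappa\Var g\,d\tau\le C\ell^{-3}s^2 .
\]
This bounds $\|z-z^0\|$, and by (\ref{tplus}) it bounds $\tau_+$. Finally,
\[
J\le2\int\big(\|v^0\|^2+\Var g+m^2\big)d\tau\le C\ell^{-3}s .
\]
A further time $n$ is a slow time $s^{8.3}$. It changes the quantities in the definition of tameness by $O(s^{8.3})$.
\end{proof}

\section{Linear scaling with problem size}\label{sec:lin}

\subsection{The collective jump}

\begin{lemma}[Drift of the overlap]\label{drift}
With high probability, on every interval $[t_1,t_2]\subseteq[0,t_f+n]$ on which the memory is tame,
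\[
m(t_2)-m(t_1)\ge-2s+\int_{t_1}^{t_2}\Big(Z+\nu m^2\,\frac{\chi-m}{2\chi}-\ell^6s\|v\|-s^{3/2}\Big)dt .
\]
\end{lemma}

\begin{proof}
Let $\rho(y)=\int_0^y\min\{1,(\chi-y')/s\}\,dy'$. On $[-\chi,\chi]$ we have $y-s\le\rho(y)\le y$. Let $g_i$ be the derivative of $\rho$ at $v_i$, and apply It\^o's formula to $\av{\rho(v)}$. Reflection at $\chi$ contributes nothing, and reflection at $-\chi$ contributes a nonnegative term. The It\^o correction is at least $-T/s$ per unit time.

The martingale has quadratic variation at most $2T/n$ per unit time. Use the exponential martingale inequality and a union bound over integer starting times. With high probability, all its increments are then at least $-s-s^2(t_2-t_1)$.

It remains to bound $\av{g,-\nabla U}$ by (\ref{F}). Since $0\le1-g_i\le2|v_i|/\chi$, we have $\av{g,z}\ge Z-4s\|v\|/\chi$. Since $g_i$ is a nonincreasing function of $v_i$, we have $\av{g,v}\le\av gm$. Hence
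\[
\av{g,f(m)\one-\kappa v}\ge\av g\,\nu m^2-2s\|v\| .
\]
Also $g_i\ge(\chi-v_i)/2\chi$. The other terms of (\ref{F}) are $O(\ell s\|v\|+s^{1.6})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
We first show that $|m|$ reaches $m_1$ by slow time $\tau_f$. Suppose it does not. Then Proposition~\ref{tame} holds on $[0,\tau_f]$. Since $Z'=-(1-2\lambda)m+\nu m^2$,
\[
Z(\tau)\ge\tfrac13c_0s(\tau-\tau_+)-m_1\tau_+\ge cs\tau-Cs^{1.39}.
\]
Integrating gives
\[
\int_0^{\tau_f}Z\,d\tau\ge cs^{1.6}-Cs^{1.69}.
\]
On the other hand, Lemma~\ref{drift} on $[0,t_f]$, multiplied by $a$, gives
\[
\int_0^{\tau_f}Z\,d\tau\le a+\ell^6s\sqrt{\tau_fJ}+s^{3/2}\tau_f\le2\ell^6s^{1.65}.
\]
For small $s$ these bounds contradict each other.

Next, the integrand in Lemma~\ref{drift} is at least $s$ whenever the memory is tame, $|m|\ge m_1/2$ and $m\le\chi(1-\sqrt s)$. Indeed, its second term is then at least $cs^{0.98}$, and the others are $O(\ell^6s)$. Within this range $m$ cannot decrease by more than $2s$. It therefore cannot pass from $-m_1/2$ to $-m_1$, and so $m(\tau_*)=+m_1$.

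The memory remains tame for a further time $n$. The same bound shows that $m$ cannot return to $m_1/2$ before it reaches $\chi(1-\sqrt s)$, and that it reaches this value within time $1/s$. At that moment the fraction of nonpositive voltages is at most $\sqrt s\le\alpha^{-1/4}$.
\end{proof}

\subsection{Correcting the remaining variables}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $\eta=\chi^3$ and $k=\eta d$. We use three facts, each valid with high probability.\\

{\it Sparsity.} Every set $S$ of $r\le s^{1/3}n$ variables is met at least twice by at most $kr/10$ clauses. Indeed, a clause does so with probability at most $3r^2/n^2$. The failure probability is therefore at most
\[
\sum_{1\le r\le s^{1/3}n}\Big(\frac{en}{r}\Big)^r\Big(\frac{Cr}{\eta n}\Big)^{kr/10},
\]
which tends to zero because $Cr/\eta n\le\sqrt{r/n}$ and $k$ is large.\\

{\it Force.} Suppose that in all but at most $k$ of the clauses containing $i$, both other voltages are at least $\chi-2\eta$. Then $-\partial_iU\ge\chi^2/4$. To see this, note that $\alpha\ge\log^2n$. By Bernstein's inequality, all degrees are at most $2d$ and every $i$ satisfies
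\[
\frac1d\sum_{j\ni i}q_{ij}\prod_{i'\ne i}(1-\chi q_{i'j})=f(\chi)+O(\sqrt s).
\]
The actual voltages and weights change this sum by $O(\eta+\tau_f)=o(\chi^2)$. Moreover $f(\chi)-\kappa\chi\ge0.3\chi^2-2s$.\\

{\it Noise.} For all $i$ and all $t_1<t_2\le t_f+n$,
\[
\sqrt{2T}\big(B_i(t_2)-B_i(t_1)\big)\ge-\eta-\chi^2(t_2-t_1)/8 .
\]
For one $i$ and one unit interval of starting times, this fails with probability at most $\exp(-s^{-3})$. This is smaller than any power of $n$.\\

Consider a voltage on which the force stays at least $\chi^2/4$. By the noise bound, if it starts at or above $\chi-\eta$, it stays strictly above $\chi-2\eta$. From any starting value it reaches $\chi$ within time $24/\chi$, and then stays at or above $\chi-\eta$.

At the time found in part (a), the set $S_0=\{i:v_i<\chi-\eta\}$ has at most $n\sqrt s/\chi^2\le s^{1/3}n/2$ elements. Enlarge it by repeatedly adding any variable that shares at least $k$ clauses with the current set. This process stops at a set $S_1$ with $|S_1|\le2|S_0|$. Otherwise some set of size $2|S_0|$ would be met twice by at least $k|S_0|/2$ clauses, contrary to sparsity.

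No voltage outside $S_1$ can be the first to fall to $\chi-2\eta$, since the force bound applies to it until then. Now let $S_{r+1}$ consist of the variables of $S_r$ that share at least $k$ clauses with the rest of $S_r$. Sparsity gives $|S_{r+1}|\le0.3|S_r|$. By induction, after a further time $24r/\chi$ all voltages outside $S_{r+1}$ are above $\chi-2\eta$ and stay there. All voltages are thus positive after a further time $O(\chi^{-1}\log n)\le n/2$.
\end{proof}

\section{The original equations}\label{sec:orig}

In this section constants may depend on $(p_0,p_1,p_2)$ and $\eps$. Time is measured in units of $1/(dX)$. Let $d_i$ be the degree of $i$. For times $O(\log n)$ we have $x_{l,j}/X\to1$ uniformly, so for large $n$
\begin{equation}\label{scaled}
\dot v_i=\frac1d\sum_{j\ni i}x_{s,j}G_{ij}+O\Big(\zeta_0\frac{d_i}d\Big),\qquad
\dot x_{s,j}=b\,(x_{s,j}+10^{-3})(C_j-\tfrac14).
\end{equation}
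We only use the bound $|R_{ij}|\le1$. The way ties are resolved in the rigidity term is therefore immaterial.

\subsection{Reduced dynamics}

Suppose all voltages equal $m\le1/4$. Clauses with three positive literals then keep $x_s=1$, and all other clauses share a weight $r$. Replacing the clause counts at a variable by their means gives the projected system
\begin{equation}\label{scalar}
\dot m=(1-|m|)F_0(r)+|m|\cdot
\begin{cases}p_0-p_1r,&m\le0,\\ p_2r,&m\ge0,\end{cases}
\qquad
\dot r=b\,(r+10^{-3})\,\frac{1-2|m|}{4},
\end{equation}
where $F_0(r)=\big(p_0-(p_2-p_1)r\big)/2$.

\begin{lemma}[Reversal by memory]\label{flip}
Let $b$ be small and $r(0)=1$. Let $m(0)=0$ if $p_2>p_0+p_1$, and $m(0)=-1/4$ if $p_2=p_0+p_1$. Then $m$ reaches $1/4$ in finite time.
\end{lemma}

\begin{proof}
The assumptions imply $p_0<p_1<p_2$. At $r=1$ the drift of $m$ is strictly negative on $[-1,m(0)]$. So $m$ reaches $-1$ in time $O(1)$, with $r=1-O(b)$. It remains there while $r$ decreases to $r_*=p_0/p_1$.

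For $r\le r_*$ we have
\[
F_0(r)\ge f_*:=\frac{p_0(2p_1-p_2)}{2p_1}>0 .
\]
As long as $m<-1/2$, the weight $r$ stays below $r_*$ and does not increase. The drift of $m$ is then positive, and $m$ reaches $-1/2$ in finite time. During the next $3/f_*$ time units, $r$ rises by $O(b)$. For small $b$ the drift therefore stays above $f_*/4$ on $[-1/2,1/4]$, and $m$ reaches $1/4$.
\end{proof}

\begin{lemma}[Tracking]\label{track}
Fix one of these solutions of (\ref{scalar}), up to the time at which $m=1/4$, and fix $\eta>0$. Let $x_s(0)=1$. If $\zeta_0$, $1/\alpha$ and $\av{|v(0)-m(0)\one|}$ are small enough, then with high probability $\av{|v-m\one|}\le\eta$ throughout. The same statement holds in the maximum norm if $\alpha/\log n$ is large enough.
\end{lemma}

\begin{proof}
For each variable, count its occurrences in each slot of each sign pattern. Let $D_i$ be the total deviation of these counts from their means, divided by $d$. Lemma~\ref{unif} gives $\av D\le C\ell s$. If $d\ge\log n$, Bernstein's inequality gives $\max_iD_i\le C\sqrt{\log n/d}$.

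Let $\Delta$ be $\av{|v-m\one|}$ plus the clause average of the distance between $x_{s,j}$ and its reduced value. The functions $G_{ij}$ and $C_j$ are bounded and Lipschitz. Projection onto an interval does not increase distances. Hence (\ref{scaled}) gives $\dot\Delta\le C(\Delta+\av D+\zeta_0)$, and Gronwall's inequality applies. The same calculation holds with maxima in place of averages.
\end{proof}

Theorem~\ref{second}(b) follows by taking $\eta=\min\{\eps,1\}/8$.

\subsection{Amplification on CDC instances}

\begin{proof}[Proof of Theorem~\ref{second}(a)]
While $\|v\|_\infty<1/2$, both memories stay at their upper bounds and the rigidity term vanishes. Thus $\dot v_i=d^{-1}\sum_jG_{ij}(v)$. We write this as $\dot v=\Phi(v)\one+N(v)$, where
\[
\Phi(v)=p_1\av v+\frac{p_0}{2n^2}\sum_{i,i'}\big(|v_i+v_{i'}|-|v_i-v_{i'}|\big).
\]
By (\ref{fourier}), $\Phi(v)$ is the mean of $G_{ij}$ when the other two variables of the clause are drawn independently. For $y\ge0$,
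\begin{equation}\label{Phi}
\Phi(v+y\one+u)-\Phi(v)\ge(p_1-p_0)y-\|u\| .
\end{equation}

{\it The remainder has a small Lipschitz constant.} Let $\varrho=\sqrt{\log n/d}$. The map $N$ is continuous. It is affine on each of the $2^nn!$ chambers determined by the signs of the $v_i$ and the order of the $|v_i|$. Hoeffding's inequality and a union bound over chambers and sign vectors give $|\av{g,DN\,g'}|\le C\varrho$ for all $g,g'\in[-1,1]^n$.

Let $A_{ii'}$ count the clauses containing both $i$ and $i'\ne i$. The entries of $DN$ are at most $A_{ii'}/d+1/n$ in absolute value. The matrix Bernstein inequality gives $\|A-\E A\|_{2\to2}\le C\varrho d$. So for arbitrary vectors,
\[
|\av{g,DN\,g'}|\le C\av{|g|}\av{|g'|}+C\varrho\|g\|\|g'\| .
\]
Split two vectors of norm one according to whether their entries exceed $\varrho^{-1/3}$ in absolute value. The large parts have mean absolute value at most $\varrho^{1/3}$. The two bounds together give $\|DN\|_{2\to2}\le C\varrho^{1/3}\le d^{-1/7}$.

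Also $\|DN\|_{\infty\to\infty}\le C$. Take $p=4\log n/\log d$. By Riesz--Thorin interpolation and the lower bound on $\alpha$,
\[
\|DN\|_{p\to p}\le Cd^{-2/(7p)}\le\log^{-2}n .
\]

{\it The voltages stay together.} Write $v=y\one+w$, where $y(0)=0$, $\dot y=\Phi(v)$ and $\dot w=N(v)$. The bound on $\max_iD_i$ gives $\|N(y\one)\|_\infty\le C\varrho$. With normalized $p$-norms, Gronwall's inequality yields, for $t=O(\log n)$,
\[
\|w\|_\infty\le d^{1/4}\|w\|_p\le Cd^{1/4}\varrho\log n\longrightarrow0 .
\]
So the description above remains valid until $|y|=1/4$.\\

{\it The common mode escapes.} Take two initial states that differ by $\delta\one$, with $\delta>0$. Write the difference of their trajectories as $y_1\one+u$. Here $y_1(0)=\delta$ and $u(0)=0$, the rate $\dot y_1$ is the difference of the values of $\Phi$, and $\dot u$ is the difference of the values of $N$. Put $k=p_1-p_0>0$. By (\ref{Phi}),
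\[
\dot y_1\ge ky_1-\|u\|,\qquad \frac{d}{dt}\|u\|\le d^{-1/7}(y_1+\|u\|).
\]
The cone $\|u\|\le ky_1/2$ is therefore invariant, and $y_1\ge\delta e^{kt/2}$.

If both trajectories keep $|y|<1/4$ up to time $(8/k)\log n$, it follows that $\delta\le n^{-3}$. The initial states with this property thus meet every line $\{v+\delta\one\}$ in a set of $\delta$-length at most $n^{-3}$. Projecting along $\one$ onto $n$ faces of the initial cube shows that their probability is at most $n^{-2}\sqrt d$, which tends to zero.

Hence, within time $O(\log n)$, the vector $v$ comes arbitrarily close to $\pm\frac14\one$ in the maximum norm, with $x_s=1$. For the plus sign the formula is solved. For the minus sign, apply Lemmas~\ref{flip} and \ref{track}.
\end{proof}

\subsection{Dynamics without memory}

\begin{proof}[Proof of Theorem~\ref{second}(c)]
{\it Frozen memory.} With $r\equiv1$, the solution of (\ref{scalar}) reaches $-1$ in constant time. The proof of Lemma~\ref{track} shows that $g=\one+v$ then has norm less than any prescribed $\eta>0$, provided $\alpha$ is large.

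Write $\min(c,c')=\int_0^1\mathbf 1_{c>y}\mathbf 1_{c'>y}\,dy$ and apply Lemma~\ref{unif} to each sign pattern. This replaces the force by its mean, uniformly in $v$. The mean is at most $p_0-p_1+C\|g\|$. Therefore
\[
\frac12\frac d{dt}\|g\|^2\le\av g\big(p_0-p_1+C\|g\|\big)+C\ell s .
\]
Since $\av g\ge\|g\|^2/2$, the right side is negative at $\|g\|=\eta$, for small $\eta$ and large $\alpha$. So $\|g\|\le\eta$ forever, and at most $\eta^2n$ voltages are nonnegative.\\

{\it Local search.} Let $\bar q=\E q_1=p_0+p_1-p_2<0$, and fix a small $\eta$. Consider any assignment $y\in\{\pm1\}^n$ with $|\av y|\le\eta$. Apply Lemma~\ref{unif}, using the signs of the deviations as test vectors. It shows that flipping $i$ breaks and repairs
\[
\Big(\frac{1+\bar qy_i}{8}+O(\eta)\Big)d\qquad\text{and}\qquad\Big(\frac{1-\bar qy_i}8+O(\eta)\Big)d
\]
clauses respectively, except for $O(\ell s/\eta)n$ variables. By the same lemma, these exceptions occur in $O(\ell s/\eta)M$ clauses. Also, a fraction $1/8+O(\eta)$ of the clauses is violated, and their sign patterns have the planted law up to $O(\eta)$. These statements hold simultaneously for all such $y$.

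In a violated clause, flipping the variable in slot $l$ changes $\sum_iy_i$ by $2q_l$. A uniform choice of slot gives mean change $2\bar q+O(\eta)$. Apart from the exceptions, correct variables break fewer clauses than wrong ones. A preference for fewer broken clauses can thus only lower this mean.

In Metropolis dynamics, flipping a nonexceptional correct variable lowers the energy and is always accepted. The mean change of $\sum_iy_i$ is therefore at most $-2\av y+O(\ell s/\eta)$.

For large $\alpha$, both drifts are at most $-c$ in the band $\eta/2\le\av y\le\eta$. The steps are bounded, so $\exp(c'\sum_iy_i)$ is a supermartingale in this band for small $c'>0$. Each entry from below crosses the band with probability $e^{-\Omega(n)}$, and with high probability the search starts below it. Hence $\av y\le\eta$ for $e^{n/C}$ steps. By Lemma~\ref{unif}, every such assignment violates a fraction of the clauses that is at least $p_0((1-\eta)/2)^3-C\ell s\ge p_0/10$.
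\end{proof}

\end{document}
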